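\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the Information Sharing Needed for Regret-Optimal Learning in Decentralized Multi-player Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ players who share $N$ arms for $T$ slots. The mean reward of an arm is unknown and depends on the player, and players who pick the same arm earn nothing. We determine how the minimax regret depends on the total number $B$ of signals that the players exchange, up to powers of $\log T$ in both quantities. There are three regimes. For $B$ below $M$, the regret is of order $MT$. For every $B$ between $M$ and $M^2$, it is of order $M\sqrt{NT}+M^{4/3}T^{2/3}$. For $B$ above $M^2$, it is the centralized rate $M\sqrt{NT}$. Neither threshold depends on the number of arms. An optimal matching for known means can be computed with about $M$ signals, so learning it at the optimal rate takes quadratically more communication than computing it. We also prove a lower bound of Lai--Robbins type: below the second threshold, regret $M^2\Delta^{-2}\log T$ is unavoidable on instances with gap $\Delta$, whereas above it the dependence on the gap is $\Delta^{-1}$. The upper bounds come from two deterministic, collision-free policies, \texttt{dList} and \texttt{dCore}.
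\end{abstract}

\section{Introduction}

In a multi-armed bandit, a player learns the value of an action only by trying it. Lai and Robbins \cite{LR} showed that this costs a regret of order $\log T$ over $T$ slots. Spectrum sharing leads to a version with many players. There are $M$ users and $N$ channels, the quality of a channel differs from user to user, and simultaneous transmissions on a channel destroy each other. The users should settle on a maximum weight matching, but each of them sees only her own row of the reward matrix.

Nayyar, Kalathil and Jain \cite{NKJ} treated this problem with a charge for communication. Their policy $\mathtt{dE^3}$ explores in a fixed round robin, which needs no coordination, and then selects a matching by an auction. They asked whether decentralization has an inherent cost. They also asked for an information theoretic lower bound that would show how much the players must share in order to lose nothing in regret.

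Later policies reach the centralized regret rate \cite{BKMP,BEACON}. They do so by sending a leader an estimate of every entry of the reward matrix, at least about $MN$ bits in all. In the other direction, the only lower bound we know of for this problem says that some communication is necessary \cite{Mir}. It has been open whether the matrix really has to be pooled, or whether a few bids per player are enough.

We answer this question. Let $R^*(B)$ be the minimax regret with a budget of $B$ signals. Up to powers of $\log T$ in the budget and in the regret, for all $2\le M\le N\le T$,
\begin{equation}\label{eq:main}
R^*(B)\approx
\begin{cases}
MT, & B\ll M,\\
M\sqrt{NT}+M^{4/3}T^{2/3}, & M\ll B\ll M^2,\\
M\sqrt{NT}, & B\gg M^2.
\end{cases}
\end{equation}
Thus, in a large network, $M^{0.99}$ signals per player are no more useful than polylogarithmically many. About $M$ signals per player are as good as a central controller, however many arms there are.

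An example explains the threshold $M^2$. Let $N=M$, and let each player be able to use a random half of the channels, known only to her. The usable channels are nearly equal, so she has to sample all of them many times. A round robin does this, but wastes half of the slots. To avoid the waste, the players must run through many different perfect matchings of usable pairs. We prove that a schedule with little waste can be reconstructed from a record not much longer than the signals that produced it. The schedule, in turn, reveals a constant fraction of the $M^2$ bits that say who can use which channel. The communication is therefore spent on scheduling the exploration.

The same argument applies to logarithmic regret. The bound for $\mathtt{dE^3}$ grows as $\Delta_{\min}^{-2}$ in the gap, while centralized bounds grow as $\Delta_{\min}^{-1}$. We show that the exponent $2$ cannot be improved below the second threshold.

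Section~\ref{sec:model} sets up the model and Section~\ref{sec:prior} reviews earlier results and the ideas that we borrow. The two policies are in Section~\ref{sec:policies} and the lower bounds are in Section~\ref{sec:lower}. The appendices contain the proofs.

\section{Model and problem formulation}\label{sec:model}

Logarithms are natural unless marked, $[n]=\{1,\dots,n\}$, and $O(\cdot)$ hides absolute constants only. We assume $2\le M\le N\le T$. For $T<N$, even a central controller has regret of order $MT$. The players know $M,N,T$, their own labels and the time.

\subsection{Rewards and regret}

The reward matrices $X(t)\in[0,1]^{M\times N}$ are i.i.d. over time with unknown mean $\mu$. Their law is called the \emph{instance}. In slot $t$, player $i$ picks an arm $a_i(t)$ or stays idle. She earns $X_{i,a_i(t)}(t)$ if she is alone on that arm. Otherwise she \emph{collides} and earns zero.

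A \emph{matching} is an injective map $k:[M]\to[N]$. For a matrix $g$, put
\[
g(k)=\sum_i g_{i,k_i},\qquad V(g)=\max_k g(k),\qquad \Delta^g_k=V(g)-g(k).
\]
We write $\Delta_k$ for $\Delta_k^\mu$. If the optimal matching $k^*$ is unique, $\Delta_{\min}=\min_{k\ne k^*}\Delta_k$. The regret $R(T)$ is $TV(\mu)$ minus the expected total reward.

\subsection{Signals}

Before any slot the players may hold \emph{signalling rounds}, on a schedule determined by their common information. In a round, each player transmits or keeps silent, and everybody learns whether there were zero, one or several transmissions. This is the broadcast primitive used for the auction in \cite{NKJ}. A player \emph{posts} a string by using one round for each bit.

Collisions can also carry information \cite{SIC}, so we distinguish two kinds of feedback.
\begin{itemize}
\item \emph{Hidden collisions}, as in \cite{BBS,LS}. Player $i$ observes $X_{i,a_i(t)}(t)$ and nothing else. The number of signals $m(T)$ is the number of signalling rounds.
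\item \emph{Visible collisions.} She also observes whether she collided. Then $m(T)$ is the number of signalling rounds plus the number of pairs $(i,t)$ such that $i$ collides in slot $t$.
\end{itemize}
All our results hold in both cases. They also hold, with the second count, if a player sees only what she earns, as in \cite{NKJ}.

Policies may use private and shared randomness. A policy has \emph{budget} $B$ if $\E[m(T)]\le B$ on every instance. We let $R^*(B)$ be the infimum, over policies with budget $B$, of the supremum of $R(T)$ over instances. Signalling rounds are not counted among the $T$ slots. As in \cite{NKJ}, they can be charged for through the objective $R(T)+C\,\E[m(T)]$. For example, a round that takes one slot away from the whole network has $C$ of order $M$. Local computation is free.

\section{Prior work}\label{sec:prior}

\subsection{Multiplayer policies}

The policy $\mathtt{dUCB_4}$ \cite{KNJ} has regret $O(\log^2T)$ on a fixed instance. For a known gap, $\mathtt{dE^3}$ \cite{NKJ} has regret of order $M^3N\Delta_{\max}\Delta_{\min}^{-2}\log T$, where $\Delta_{\max}=\max_k\Delta_k$, plus the cost of $\log T$ auctions. Bistritz and Leshem \cite{BL} obtained near-logarithmic regret with collisions as the only means of coordination. Boursier et al. \cite{BKMP} proved the first $\sqrt{T\log T}$ bound. The policy BEACON of Shi et al. \cite{BEACON} attains $O(M\sqrt{NT\log T})$ and, up to logarithms of $N$, $M^2N\Delta_{\min}^{-1}\log T$. In these last two policies every follower reports on every arm. See \cite{survey} for a survey.

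The situation is different if all players have the same means. Then $\sqrt{T\log T}$ regret needs no communication and, with high probability, no collisions \cite{BBS}. Liu and Sellke \cite{LS} showed by a topological argument that the optimal dependence on the gap is lost in that setting. Their bound concerns a budget of zero.

\subsection{Communication for matching}

Blikstad et al. \cite{Blik} showed that a maximum weight bipartite matching on $n$ vertices can be found with nearly linear communication, by running a cutting plane method on the dual program. The inner loop of our Algorithm~\ref{alg:dbm} is their method. The outer loop replaces $n=M+N$ by about $M$. Cummings et al. \cite{Cum} proved that even a fully informed coordinator must broadcast $\Omega(M)$ bits to set up one good matching. Our first threshold is an easy analogue of this. The second is not obtained by adding such bounds over slots, since the same bits can serve many slots.

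Three other ideas are borrowed. We explore by a logarithmic barrier, or inverse gap weighting \cite{AL}, and analyze it by the induction over epochs of \cite{Aga,SX}. The outer loop of Algorithm~\ref{alg:dbm} uses a lattice argument in the style of Topkis \cite{Top}. Our lower bound conditions on a few variables in order to remove dependence, as in the wringing technique \cite{Ahl}.

\section{New policies with limited communication}\label{sec:policies}

Both policies run in epochs $l=0,1,\dots$, with accuracy $\e=2^{-l}$. Player $i$ keeps private indices $g_{ij}$, initially zero. At the end of an epoch she sets $g_{ij}$ to her sample mean for arm $j$, rounded to the nearest multiple of $\e/4$. Let $\Lambda=\lceil432\log T\rceil$.

A \emph{pass} over a set of at least $M$ arms is a cyclic round robin in which every player plays each of these arms once. A pair $(i,j)$ is \emph{posted} if player $i$ has posted $j$ and $g_{ij}$ in the current epoch. Ties are broken by a fixed common rule. The convex hull of the matchings is
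\[
\mathcal X=\Big\{x\ge0:\ \sum_jx_{ij}=1,\ \sum_ix_{ij}\le1\Big\}.
\]
We use three standard facts.

\noindent\textbf{Fact 1} (Hoeffding \cite{Hoe}). The average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $a$ with probability at most $2e^{-2na^2}$.

\noindent\textbf{Fact 2} (Rounding). Let $x\in\mathcal X$, let $w$ be a weight matrix and let $L$ be a positive integer. There are $L$ matchings, of total weight at least $L\,w\cdot x$, that use each pair $(i,j)$ either $\lfloor Lx_{ij}\rfloor$ or $\lceil Lx_{ij}\rceil$ times.

Indeed, by total unimodularity, the matrices between $\lfloor Lx\rfloor$ and $\lceil Lx\rceil$ with row sums $L$ and column sums at most $L$ form an integral polytope. K\H{o}nig's edge colouring theorem splits its best vertex into $L$ matchings \cite{Sch}.

\noindent\textbf{Fact 3} (Gr\"unbaum \cite{Gru}). A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

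\subsection{About $M^2$ signals: \texttt{dList}}

Each player posts only her $2M$ best arms. The team plans as if each of her other arms were as good as the last one on her list. Whenever the plan sends her to such an arm, it also reserves a listed arm for her. She then decides privately which of the two to play.

\begin{algorithm}[h]
\caption{One epoch of \texttt{dList}}\label{alg:list}
\begin{algorithmic}[1]
\STATE Player $i$ posts her $\min\{2M,N\}$ best arms and their indices. Put $\bar g_{ij}=g_{ij}$ on posted pairs. Elsewhere, let $\bar g_{ij}$ be the smallest index that $i$ posted.
\STATE \textbf{Stopping test:} Let $\hat k$ maximize $\bar g$. If $\bar g(k)<\bar g(\hat k)-2M\e$ for all $k\neq\hat k$, play $\hat k$ until time $T$.
\STATE Let $x$ maximize $\bar g\cdot x+\frac{\e}{N}\sum_{i,j}\log x_{ij}$ over $\mathcal X$. Player $i$ computes $\rho_{ij}=\e+\frac{\e}{Nx_{ij}}+\bar g_{ij}-g_{ij}$.
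\STATE Round $x$ into $L=N\Lambda/\e^2$ matchings by Fact 2, with weights $\bar g$.
\STATE In each matching, give every player whose pair is unposted a \emph{fallback}: an arm that she posted and that is neither in the matching nor another player's fallback.
\STATE Make one pass over $[N]$, then play the $L$ matchings. A player sent to an unposted arm $j$ plays it the first $\lfloor\Lambda/\rho_{ij}^2\rfloor$ times, and plays her fallback after that.
\end{algorithmic}
\end{algorithm}

\subsection{About $M$ signals: \texttt{dCore}}

Here the players identify a \emph{core} of about $M$ contested arms and explore it by round robin. Each player also gets a \emph{home} arm that nobody else needs. While she is at home, she can try arms outside the core without any rearrangement by the others. A barrier ensures that she is at home often enough.

Put $r_0=\lfloor\log_2M\rfloor+1$ and $K=(5r_0+1)M$. If $N\ge K$, let $Q_i$ be the private set of the $K$ best arms of player $i$, and let $v_i$ be her $K$-th largest index. If $N<K$, let $v_i=0$. The team approximately maximizes
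\begin{equation}\label{eq:program}
\Phi(y,z)=g\cdot y+v\cdot z+\e\sum_i\log z_i
\quad\text{over}\quad
\mathcal Y=\Big\{y,z\ge0:\ \sum_jy_{ij}+z_i=1,\ \sum_iy_{ij}\le1\Big\},
\end{equation}
where $z_i$ is the fraction of time that $i$ spends at home. The subroutine $\mathtt{dBM}(g,\e)$ of Section~\ref{sec:dbm} does this. It returns a core $S$, a point $(y,z)$ and the value $\hat V=g\cdot y+v\cdot z$.

\begin{algorithm}[h]
\caption{One epoch of \texttt{dCore}}\label{alg:core}
\begin{algorithmic}[1]
\STATE Run $\mathtt{dBM}(g,\e)$ to obtain $S,y,z,\hat V$.
\STATE If $N\ge K$, the players in turn post distinct homes $h_i\in Q_i\setminus S$ with their indices, and $S^+=S\cup\{h_1,\dots,h_M\}$. Otherwise $S^+=[N]$. Let $\hat k$ be the best matching when unposted indices count as zero.
\STATE \textbf{Stopping test} (only if $3M\e\le1$): Post the indices of $\hat k$. Put $g'_{ij}=(g_{ij}+3M\e\one\{j\ne\hat k_i\})/2$. If $\mathtt{dBM}(g',\e/8)$ returns a value of at most $g'(\hat k)$, play $\hat k$ until time $T$.
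\STATE \textbf{Common exploration:} Make one pass over $[N]$ and $\Lambda/\e^2$ passes over $S^+$.
\STATE \textbf{Private exploration} (only if $N\ge K$): Form $x\in\mathcal X$ from $y$ by putting $z_i$ on $(i,h_i)$. Round $x$ into $2\Lambda/\e^2$ matchings by Fact 2, with weight $v_i$ on $(i,h_i)$ and weights $g$ elsewhere. Hold each matching for a \emph{frame} of $N$ slots. In slot $s$ of a frame, player $i$ is offered arm $j\equiv i+s \pmod N$, provided $j\notin S^+$.
\begin{itemize}
\item If $j\in Q_i$, she accepts the first $\Lambda/\e^2$ offers of $j$.
\item If $j\notin Q_i$, she accepts the first $\lfloor\Lambda/\rho_{ij}^2\rfloor$ offers of $j$ that come while she is at home, where $\rho_{ij}=\e+\frac{\e}{2z_i}+v_i-g_{ij}$.
\end{itemize}
\STATE \textbf{Exploitation:} Play $\hat k$ for $K\Lambda/\e^3$ slots.
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\begin{theorem}\label{thm:upper}
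Both policies are deterministic and never collide.

\noindent(i) \texttt{dList} always uses $O(M^2\log^2T)$ signals. On every instance,
\[
R(T)=O\big(M\sqrt{NT\log T}\big).
\]
If the optimal matching is unique, then also $R(T)=O(M^2N\Delta_{\min}^{-1}\log T)$.

\noindent(ii) \texttt{dCore} always uses $O(M\log^2M\log^3T)$ signals. On every instance,
\[
R(T)=O\big(M\sqrt{NT\log T}+M^{4/3}T^{2/3}(\log M\log T)^{1/3}\big).
\]
If the optimal matching is unique, then also $R(T)=O\big((M^3N\Delta_{\min}^{-1}+M^6\Delta_{\min}^{-2}\log M)\log T\big)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Neither policy needs to know $\Delta_{\min}$.

\subsection{Distributed bipartite matching}\label{sec:dbm}

The dual of \eqref{eq:program} involves the functions
\[
\psi_i(a)=a+\max_{0<\zeta\le1}\{(v_i-a)\zeta+\e\log\zeta\}.
\]
Each $\psi_i$ is convex, nondecreasing, $1$-Lipschitz, and constant for $a\le0$. The variable $u_i$ below is the utility of player $i$, and $p_j$ is the price of arm $j$.

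\begin{algorithm}[h]
\caption{$\mathtt{dBM}(g,\e)$}\label{alg:dbm}
\begin{algorithmic}[1]
\STATE Each player computes $v_i$ from her row of $g$ and posts it. Set $\theta=\frac{\e}{16M}$, $\eta=\frac{\e}{32r_0}$, $S=E=\emptyset$, $u=0$ and $A=[M]$.
\WHILE{$A\neq\emptyset$}
\STATE Each player in $A$, in turn, names her $\lceil4M/|A|\rceil$ best arms outside $S$ (all of them, if fewer remain), and these join $S$.
\STATE Put $n=M+|S|$ and $f(u',p)=\sum_i\psi_i(u'_i)+\sum_{j\in S}p_j$. Start from the body $[0,2]^n$.
\FOR{$\lceil3n\log(4n/\eta)\rceil$ steps}
\STATE Let $(u',p)$ be the centroid. Player $i$ \emph{objects} if $u'_i+p_j<g_{ij}$ for some $j\in S$.
\STATE If anyone objects, find the first objector by binary search. She posts one such pair, which joins $E$. Keep the part of the body where the sum of these two coordinates is at least $u'_i+p_j$.
\STATE Otherwise call the centroid \emph{accepted}. Cut through it with a subgradient of $f$, discarding only points where $f$ is larger.
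\ENDFOR
\STATE Let $w$ be the utility vector of the accepted centroid with least $f$. Replace $u$ by the coordinatewise maximum $u\vee w$.
\STATE Each player posts whether $g_{ij}>u_i+\theta$ for some $j\notin S$. Those for whom this holds form $A$.
\ENDWHILE
\STATE Return $S$, a maximizer $(y,z)$ of \eqref{eq:program} subject to $y$ being supported on $E$, and $\hat V=g\cdot y+v\cdot z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dbm}
Let $g\in[0,1]^{M\times N}$ have entries of $O(\log T)$ bits, and let $\e\le 1$ satisfy $\log(1/\e)=O(\log T)$. Then $\mathtt{dBM}(g,\e)$ uses $O(M\log^2M\log^2T)$ signals, and $|S|\le K-M$. Moreover:

(a) $V(g)-2M\e\le\hat V\le V(g)$.

(b) For every matching $k$ and every set $O$ of players,
\[
\sum_{i\notin O}g_{i,k_i}+\sum_{i\in O}\Big(v_i+\frac{\e}{2z_i}\Big)\le V(g)+M\e .
\]
\end{lemma}

\section{Lower bounds}\label{sec:lower}

\subsection{Minimax regret}

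\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold, already for independent Bernoulli rewards.

(i) $R^*(B)\ge cM\sqrt{NT}$ for every $B$.

(ii) If $B\le cM/\log T$, then $R^*(B)\ge cMT$.

(iii) If $B\le cM^2/\log^2T$, then $R^*(B)\ge cM^{4/3}T^{2/3}$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together are the precise form of \eqref{eq:main}. Part (i) is the usual centralized bound. The main point is part (iii), which rests on the following lemma.

Let $G\in\{0,1\}^{M\times M}$ have ones on the diagonal and independent fair bits elsewhere. A \emph{cell} is a pair $(t,j)\in[T]\times[M]$. It is \emph{wasted} unless exactly one player $i$ has $a_i(t)=j$ and $G_{ij}=1$. Let $W$ be the number of wasted cells, let $n_{ij}$ be the number of slots in which $i$ plays $j$, and put
\[
\Gamma_\tau=\#\{(i,j)\in[M]^2:\ i\ne j,\ G_{ij}=1,\ n_{ij}\ge\tau\}.
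\]

\begin{lemma}\label{lem:key}
Let $Z_1,\dots,Z_M$ be independent, with row $i$ of $G$ a function of $Z_i$. Let $\Pi$ be any discrete function of $(Z_1,\dots,Z_M)$, with entropy $H<\infty$. Suppose that the actions of player $i$ are functions of $(Z_i,\Pi)$. Then, for all $\tau>0$,
\[
\E\Gamma_\tau\le\frac{38\,\E W}{\tau}+2M+14M\sqrt{H\log T}.
\]
\end{lemma}

So to try a constant fraction of the usable pairs $\tau$ times each, the players must either waste as much as a round robin does or share nearly $M^2$ bits. The lemma and the theorem are proved in Appendix~\ref{app:lower}.

\begin{remark}
The lemma does not ask how $\Pi$ was produced. The lower bounds therefore also cover point-to-point bits and bits sent at times chosen by the sender, since each such bit has a label of $O(\log T)$ bits. They even cover a base station that sees all past rewards for free and is charged only for the bits that it sends.
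\end{remark}

\subsection{Logarithmic regret}

\begin{theorem}\label{thm:gap}
There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $T^{-1/8}\le\Delta\le1/12$. Suppose a policy has budget $B\le cM^2/\log^2T$ and regret at most $T^{3/4}$ on every instance. Then there is an instance with a unique optimal matching and $\Delta_{\min}\ge\Delta$ on which
\[
R(T)\ge c\,\frac{M^2\log T}{\Delta^2}.
\]
\end{theorem}

Appendix~\ref{app:gap} contains the proof. The condition $R(T)\le T^{3/4}$ is a finite horizon version of the consistency assumption in \cite{LR}. By Theorem~\ref{thm:upper}, \texttt{dCore} meets both hypotheses when $T$ is large, $T\ge N^{17}$ and $M\ge\log^8T$. It matches the bound in $\Delta$ and $T$. With its larger budget, \texttt{dList} beats the bound as soon as $\Delta\ll1/N$.

\subsection{The cost of decentralization}

\begin{corollary}\label{cor:cost}
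For every $C\ge0$, the minimax value of $R(T)+C\,\E[m(T)]$ equals, up to constants and powers of $\log T$,
\[
\min\big\{MT,\quad M\sqrt{NT}+M^{4/3}T^{2/3}+CM,\quad M\sqrt{NT}+CM^2\big\}.
\]
\end{corollary}

\begin{proof}
The three terms are attained by a fixed matching, \texttt{dCore} and \texttt{dList}. Conversely, let $B$ be the supremum of $\E[m(T)]$ for a given policy. Its worst case cost is at least $\max\{R^*(B),CB\}$. Apply Theorem~\ref{thm:lower} in each of the three ranges of $B$.
\end{proof}

For example, take hidden collisions, $N=M$, $C=M$ and $T=M^{5/2}$. The value is then about $M^3$, against $M^{11/4}$ for a central controller. So decentralization has an inherent polynomial cost when each signal occupies the whole network. For $C=O(1)$ the corollary shows no such cost, in agreement with \cite{BEACON}.

\section{Conclusion}

Players with different reward means need about $M$ signals to learn at all, and about $M^2$ to learn at the centralized rate for every horizon. Budgets between these two give the same regret up to logarithms. In that range, round robin exploration of the contested arms is optimal.

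The thresholds are located only up to powers of $\log T$, so the results separate them only when $M$ exceeds such a power. We have not determined the best powers of $M$ in the gap-dependent bounds. Our policies use the horizon, and we have made no claim about their local running time.

\appendices

\section{Proof of Theorem 1}\label{app:upper}

\subsection{Accuracy of the indices}

Call an epoch \emph{covering} if there are numbers $\rho_{ij}>0$ such that it plays each pair at least $\Lambda/\rho_{ij}^2$ times and
\begin{equation}\label{eq:cover}
\sum_i\rho_{i,k_i}\le\Delta^g_k+2M\e\qquad\text{for every matching }k.
\end{equation}
We show below that all completed epochs of both policies are covering.

The successive samples of a pair are i.i.d. Consider the event that, for all $i,j$ and $n\le T$, the average of the first $n$ samples is within $\sqrt{3\log T/n}$ of $\mu_{ij}$. By Fact 1 it fails with probability at most $2MNT\cdot T^{-6}$, which contributes at most $1$ to the regret. We work on this event, and bound the sum of the gaps $\Delta_k$ of the matchings played.

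We claim that at the start of each epoch
\begin{equation}\label{eq:inv}
|g(k)-\mu(k)|\le\Delta_k/4+M\e\qquad\text{for every }k.
\end{equation}
This is clear for $\e=1$. If it holds, then $|V(g)-V(\mu)|\le M\e$, and therefore
\begin{equation}\label{eq:gaps}
\tfrac34\Delta_k-2M\e\ \le\ \Delta^g_k\ \le\ \tfrac54\Delta_k+2M\e .
\end{equation}
After a covering epoch, the new index of $(i,j)$ has error at most $\rho_{ij}/12+\e/8$. By \eqref{eq:cover} and \eqref{eq:gaps}, the total error along $k$ is at most
\[
\tfrac1{12}\big(\tfrac54\Delta_k+4M\e\big)+M\e/8\le\Delta_k/4+M\e/2.
\]
This is \eqref{eq:inv} for the next epoch.

We call $\Delta_k^g$ the \emph{index loss} of a slot in which $k$ is played. By \eqref{eq:gaps}, the regret of a slot is at most $\frac43$ times its index loss plus $\frac83M\e$. Also, an optimal matching has index loss at most $2M\e$.

\subsection{An epoch of \texttt{dList}}

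\emph{Fallbacks.} A player with an unposted pair has posted $2M$ arms. At most $M-1$ of them are in the matching, and at most $M-1$ are fallbacks of others. So she has at least two choices, and no collision occurs. Moving all such players to their fallbacks turns any matching $k$ into a matching $k'$ with $g(k')\ge\bar g(k)$. Since $\bar g\ge g$, it follows that $V(\bar g)=V(g)$.

\emph{Covering.} Put $b_{ij}=\e/(Nx_{ij})$. First order optimality of $x$ gives
\begin{equation}\label{eq:foc1}
\bar g(k)+\sum_ib_{i,k_i}\le\bar g\cdot x+M\e\le V(g)+M\e\qquad\text{for every }k.
\end{equation}
This implies \eqref{eq:cover}. Further, $Lx_{ij}=\Lambda/(\e b_{ij})\ge\Lambda/\rho_{ij}^2$. So, counting the pass, each pair is played at least $\lfloor\Lambda/\rho_{ij}^2\rfloor+1$ times.

\emph{Regret.} By \eqref{eq:foc1}, $\bar g\cdot x\ge V(g)-M\e$. The $L$ planned matchings therefore have total $\bar g$-value at least $L(V(g)-M\e)$. Playing a fallback loses nothing against this value. Playing an unposted pair loses $\bar g_{ij}-g_{ij}\le\rho_{ij}$ each time, hence at most $\Lambda/\rho_{ij}\le\Lambda/\e$ in all. The total index loss is at most $LM\e+MN\Lambda/\e$, and the pass has regret at most $MN$. Thus
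\begin{equation}\label{eq:ep1}
\text{the epoch has regret }O(MN\Lambda/\e)\text{ and length at least }N\Lambda/\e^2 .
\end{equation}

\emph{Stopping.} An optimal $k^*$ has $\bar g(k^*)\ge V(g)-2M\e=\bar g(\hat k)-2M\e$. So the test succeeds only if $\hat k$ is optimal.

Now suppose $\Delta_{\min}\ge6M\e$. By \eqref{eq:gaps}, $\Delta_k^g\ge\frac52M\e$ for all $k\ne k^*$. For $k\ne k^*$, the matching $k'$ above can be chosen different from $k^*$, because either $k'=k$ or some fallback has two choices. Hence $\bar g(k)\le V(g)-\frac52M\e$ for all $k\neq k^*$, and the test succeeds.

\subsection{Proof of Lemma~\ref{lem:dbm}}

\emph{Duality.} Let $\Phi^*_E$ be the optimum of \eqref{eq:program} with $y$ supported on $E$, and let $\Phi^*$ be the unrestricted optimum. The constraints are affine and a point with $z>0$ is feasible. Dualizing the row constraints therefore gives
\[
\Phi_E^*=\min_{u\in\mathbb R^M}\ \sum_i\psi_i(u_i)+\sum_j\max_{i:(i,j)\in E}(g_{ij}-u_i)^+ ,
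\]
where an empty maximum is zero. Clipping $u$ to $[0,1]^M$ does not increase this expression. Put
\[
p_j(u)=\max_i(g_{ij}-u_i)^+,\qquad D_S(u)=\sum_i\psi_i(u_i)+\sum_{j\in S}p_j(u).
\]
Since $E\subseteq[M]\times S$ throughout, $\Phi_E^*\le\min D_S$.

\emph{Inner loop.} We show that some centroid is accepted and that
\begin{equation}\label{eq:inner}
D_S(w)\le\Phi_E^*+\eta,
\end{equation}
with $E$ taken at the end of the loop. By duality there is a point $\omega\in[0,1]^n$ with $f(\omega)=\Phi^*_E$ that satisfies $u_i+p_j\ge g_{ij}$ on $E$. Let $\lambda=\eta/(2n)$. The cube $(1-\lambda)\omega+\lambda[1,2]^n$ lies in $[0,2]^n$ and has volume $\lambda^n$. Its points satisfy the same constraints and have $f\le\Phi_E^*+\eta$.

By Fact 3 the final body has volume less than $\lambda^n$, so some point of the cube is discarded. An objection cannot discard it. It is therefore discarded at an accepted centroid $(u',p)$, and there $f(u',p)\le\Phi_E^*+\eta$. Every accepted centroid has $D_S(u')\le f(u',p)$, which proves \eqref{eq:inner}.

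\emph{Outer loop.} Write $\wedge$ for the coordinatewise minimum. We have $p_j(u\wedge w)=\max\{p_j(u),p_j(w)\}$ and $p_j(u\vee w)\le\min\{p_j(u),p_j(w)\}$. Consequently, for $S'\subseteq S$,
\[
D_S(u\vee w)-D_S(w)\le D_{S'}(u\vee w)-D_{S'}(w)\le D_{S'}(u)-D_{S'}(u\wedge w)\le D_{S'}(u)-\min D_{S'}.
\]
Apply this with $S'$ the previous core. Since $u=0$ minimizes $D_\emptyset$, induction and \eqref{eq:inner} show that after $r$ iterations
\begin{equation}\label{eq:outer}
D_S(u)\le\Phi_E^*+r\eta\le\min D_S+r\eta .
\end{equation}

Let $r\le r_0$. Fewer than $2M$ arms of $S$ have $p_j(u)>\theta$. Otherwise, adding $\theta$ to every $u_i$ would lower $D_S$ by at least $2M\theta-M\theta>r\eta$, contrary to \eqref{eq:outer}.

Since $u$ and $S$ only grow, a player who has left $A$ never returns. A player who stays in $A$ has an arm outside $S$ with index above $u_i+\theta$. Hence she named her full quota of at least $4M/|A|$ arms in this iteration, and each of them has $p_j(u)>\theta$. Different players named different arms. So fewer than $|A|/2$ players stay.

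The loop thus ends within $r_0$ iterations. Each iteration adds at most $5M$ arms, so $|S|\le K-M$. It takes $O(M\log M\log T)$ steps of $O(\log T)$ signals each, which gives the stated count. At termination, $p_j(u+\theta\one)=0$ for all $j\notin S$. Hence
\[
\Phi^*\le D_{[N]}(u+\theta\one)\le D_S(u)+M\theta\le\Phi_E^*+\e/8=\Phi(y,z)+\e/8 .
\]

\emph{Parts (a) and (b).} Write $\ell(y,z)=g\cdot y+v\cdot z$. The vertices of $\mathcal Y$ are partial matchings, with $z$ marking the unmatched players. Every player has at least $M$ arms of index at least $v_i$, so the unmatched players can be given distinct free arms of this kind. Hence $\ell\le V(g)$ on $\mathcal Y$.

Let $(y^*,z^*)$ maximize $\Phi$, and put $\ell^*=\ell(y^*,z^*)$. First order optimality says that
\begin{equation}\label{eq:foc2}
\ell(y',z')+\e\sum_iz'_i/z_i^*\le\ell^*+M\e\qquad\text{for all }(y',z')\in\mathcal Y.
\end{equation}
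Take $(y',z')=(y,z)$ and put $s_i=z_i/z_i^*$. This gives
\[
\e\sum_i(s_i-1-\log s_i)\le\Phi^*-\Phi(y,z)\le\e/8 .
\]
Each summand is nonnegative, so $1/2\le s_i\le2$. Part (b) now follows from \eqref{eq:foc2} at the vertex that agrees with $k$ outside $O$ and leaves $O$ unmatched.

At a matching that is optimal for $g$, \eqref{eq:foc2} gives $\ell^*\ge V(g)-M\e$. Therefore $\hat V\ge\ell^*-\e/8-M\e\log2\ge V(g)-2M\e$, which proves (a).\hfill$\square$

\subsection{An epoch of \texttt{dCore}}

Distinct homes exist because $|S|\le K-M$. The frame matchings use only arms in $S^+$, while the offers in a slot are distinct arms outside $S^+$. So no collision occurs. The point $x$ (or $y$, if $N<K$) is a mixture of matchings (or partial matchings) of posted pairs. Hence $g(\hat k)\ge\hat V\ge V(g)-2M\e$.

\emph{Covering.} If $N<K$, take all $\rho_{ij}=\e$. Otherwise take $\rho_{ij}=\e$ for $j\in S^+\cup Q_i$, and define the other $\rho_{ij}$ as in the algorithm. Pairs of the first kind are played at least $\Lambda/\e^2$ times. For a pair of the second kind $g_{ij}\le v_i$, so $\rho_{ij}^2\ge\e^2/(2z_i)$. Player $i$ is at home in at least $\lfloor2\Lambda z_i/\e^2\rfloor\ge\lfloor\Lambda/\rho_{ij}^2\rfloor$ frames, and each frame offers her $j$ once. The pass over $[N]$ adds one more play. Finally, \eqref{eq:cover} is Lemma~\ref{lem:dbm}(b) with $O=\{i:k_i\notin S^+\cup Q_i\}$.

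\emph{Regret.} Common exploration has regret at most $MN+MK\Lambda/\e^2$. The frame matchings have average weight at least $\hat V\ge V(g)-2M\e$. Against these weights, accepted offers inside the sets $Q_i$ lose at most $MK\Lambda/\e^2$ in all. The other accepted offers lose $v_i-g_{ij}\le\rho_{ij}$ each, and so at most $MN\Lambda/\e$ in all. Exploitation has index loss at most $2M\e$ per slot. Thus
\begin{equation}\label{eq:ep2}
\text{the epoch has regret }O\Big(\frac{MN\Lambda}{\e}+\frac{MK\Lambda}{\e^2}\Big)\text{ and length at least }\frac{N\Lambda}{\e^2}+\frac{K\Lambda}{\e^3}.
\end{equation}

\emph{Stopping.} If the test succeeds, Lemma~\ref{lem:dbm}(a) gives $V(g')\le g'(\hat k)+M\e/4$. Every $k\ne\hat k$ then has $g(k)+3M\e\le g(\hat k)+M\e/2$. Its index loss exceeds $2M\e$, so it is not optimal.

Now suppose $\Delta_{\min}\ge6M^2\e$, which implies $3M\e\le1$. By \eqref{eq:gaps}, $\Delta^g_k>3M^2\e$ for all $k\ne k^*$. Hence $\hat k=k^*$ and $V(g')=g'(\hat k)$, so the test succeeds.

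\subsection{Summing over epochs}

Epoch $l$ lasts at least $4^l$ slots. So there are $O(\log T)$ epochs, and the indices have $O(\log T)$ bits. This gives the signal counts, whether or not the estimates are accurate.

Let $\e$ be the accuracy of the last epoch that explores. The bounds \eqref{eq:ep1} and \eqref{eq:ep2} grow geometrically, and cutting an epoch short only lowers its regret. So the total regret is of the order of the bound for this epoch.

If $\e<1$, the preceding epoch fitted into $T$ slots. Hence $1/\e\le2\sqrt{T/(N\Lambda)}$, and for \texttt{dCore} also $1/\e\le2(T/(K\Lambda))^{1/3}$. The regret is therefore $O(M\sqrt{N\Lambda T})$ for \texttt{dList}, with an additional $O(M(K\Lambda)^{1/3}T^{2/3})$ for \texttt{dCore}. If $\e=1$, the same bounds follow from $R(T)\le MT$, together with $\min\{T,N\Lambda\}\le\sqrt{N\Lambda T}$ and $\min\{T,K\Lambda\}\le(K\Lambda)^{1/3}T^{2/3}$.

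If the optimal matching is unique, the stopping tests give $1/\e<6M/\Delta_{\min}$ for \texttt{dList} and $1/\e<6M^2/\Delta_{\min}$ for \texttt{dCore}. Substituting into \eqref{eq:ep1} and \eqref{eq:ep2} completes the proof.\hfill$\square$

\section{Proof of Theorem 2}\label{app:lower}

\subsection{Entropy bounds}

Let $\Pi$ be discrete, with law $P$. For positive weights $w$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
H(\Pi)\le\E\log\frac1{w(\Pi)}+\log\sum_\pi w(\pi).
\end{equation}
Next, let $Y_\pi$ be uniformly bounded random variables, defined on the same space as $\Pi$. Then
\begin{equation}\label{eq:transfer}
\E e^{Y_\pi}\le1\text{ for all }\pi\quad\Longrightarrow\quad\E Y_\Pi\le H(\Pi).
\end{equation}
Indeed, $\E[Y_\Pi+\log P(\Pi)]\le\log\E[P(\Pi)e^{Y_\Pi}]\le\log\sum_\pi P(\pi)\E e^{Y_\pi}\le0$. Rescaling and optimizing over $\lambda$ yields
\begin{equation}\label{eq:subg}
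\E e^{\lambda Y_\pi}\le e^{\lambda^2s/2}\text{ for all }\pi\text{ and }\lambda>0\quad\Longrightarrow\quad\E Y_\Pi\le\sqrt{2sH(\Pi)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:key}}

We construct an observer who knows $\Pi$, inspects some of the cells, and guesses what happened in the others. What she learns by inspection has small entropy, and her guesses are rarely wrong. She can then list many ones of $G$.

\emph{Step 1: the observer.} Write $a_i(t)=\phi_{i,t}(Z_i,\Pi)$. Fix a value $\pi$ of $\Pi$. For a cell $q=(t,j)$, define $\xi_q^\pi\in\{0,1\}^M$ by
\[
\xi^\pi_{q,i}=G_{ij}\one\{\phi_{i,t}(Z_i,\pi)=j\}.
\]
This vector is defined on the whole probability space, whether or not $\Pi=\pi$. Its $i$-th coordinate depends on $Z_i$ alone. With $|\cdot|$ denoting the number of ones, put
\[
W_q^\pi=\one\{|\xi_q^\pi|\ne1\},\qquad \tilde W^\pi_q=|\xi^\pi_q|\,W^\pi_q .
\]

The \emph{$\pi$-run} goes through the cells in a fixed order. It keeps a \emph{record}, consisting of the cells inspected so far and their vectors. Suppose it reaches $q$ with record $\omega$.
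\begin{itemize}
\item Its guess $\hat\xi_q^\pi$ takes, in each coordinate, the more likely value of $\xi_q^\pi$ given that the record of the $\pi$-run is $\omega$. Here we do not condition on $\Pi=\pi$. Put $U_q^\pi=\one\{\xi^\pi_q\ne\hat\xi^\pi_q\}$.
\item It inspects $q$, and we set $I_q^\pi=1$, if
\[
\E\big[U^\pi_q-8W^\pi_q-\tilde W^\pi_q\ \big|\ \Pi=\pi,\ \text{record}=\omega\big]>0.
\]
Otherwise, or if the conditioning event is null, $I^\pi_q=0$.
\end{itemize}
This defines the run recursively. Both the guess and the decision are functions of $(\pi,q,\omega)$. We drop the superscript for the actual run, in which $\pi=\Pi$.

In each slot the number of players equals the number of cells, and each cell that is not wasted takes up a player. Hence $\sum_q\tilde W_q\le\sum_qW_q=W$. The inspection rule now gives
\begin{equation}\label{eq:rule}
\E\sum_qI_q(8W_q+\tilde W_q)\le\E\sum_qI_qU_q,\qquad\E\sum_q(1-I_q)U_q\le9\,\E W .
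\end{equation}

\emph{Step 2: few inspections contradict the guess.} Fix $\pi$. The event that the $\pi$-run reaches $q$ with record $\omega$ is an intersection of events that each involve one $Z_i$. Given this event, the coordinates of $\xi_q^\pi$ are therefore independent. They differ from the guess with some probabilities $\beta_i\le1/2$.

The number of differences is odd with probability $\beta=\frac12(1-\prod_i(1-2\beta_i))\le\frac12$. So $|\xi^\pi_q|$ is even with probability $\beta$ or $1-\beta$, and in that case $W_q^\pi=1$. On the other hand, $U_q^\pi=1$ has probability $1-\prod_i(1-\beta_i)\le2\beta$. By convexity of the exponential,
\[
\E\big[e^{U^\pi_q/8-W^\pi_q/2}\,\big|\,\omega\big]\le\tfrac12\E\big[e^{U^\pi_q/4}+e^{-W^\pi_q}\,\big|\,\omega\big]\le1+\beta(e^{1/4}-1)-\tfrac\beta2(1-e^{-1})\le1 .
\]
The terms of previously inspected cells are determined by the record. Successive conditioning thus gives
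\[
\E\exp\sum_qI^\pi_q\big(U_q^\pi/8-W_q^\pi/2\big)\le1.
\]
By \eqref{eq:transfer}, $\E\sum_qI_q(U_q-4W_q)\le8H$. Together with the first inequality in \eqref{eq:rule}, this gives
\begin{equation}\label{eq:surprise}
\E\sum_qI_qU_q\le16H .
\end{equation}

\emph{Step 3: the final record $\Omega$ has small entropy.} Given $\Pi$, the record is determined by the list of cells with $I_qU_q=1$ and their vectors. The other inspected cells agree with the guesses, which can be recomputed in order.

Put $\gamma=1/(MT)$, and give a list the weight $\prod\gamma^{1+|\xi_q|}$, the product being over its cells. All lists together have weight at most $(1+\gamma(1+\gamma)^M)^{MT}\le e^2$. Also $U_q(1+|\xi_q|)\le2U_q+\tilde W_q$. So \eqref{eq:gibbs}, \eqref{eq:rule} and \eqref{eq:surprise} give $H(\Omega\mid\Pi)\le2+48H\log(MT)$. Since $2\le M\le T$,
\begin{equation}\label{eq:record}
H(\Pi,\Omega)\le2+98H\log T .
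\end{equation}

\emph{Step 4: reading off $G$.} For each cell the observer reports $\xi_q$ if she inspected it, and $\hat\xi_q$ otherwise. The reports are functions of $(\Pi,\Omega)$. By \eqref{eq:rule}, the number $D$ of wrong reports has $\E D\le9\,\E W$.

Let $\hat n_{ij}$ be the number of slots $t$ in which the report for $(t,j)$ is the $i$-th unit vector. If $G_{ij}=0$, all these reports are wrong. If $G_{ij}=1$, every play of $j$ by $i$ is counted, unless its cell is wasted or wrongly reported. Hence
\[
\sum_{G_{ij}=0}\hat n_{ij}\le D,\qquad\sum_{G_{ij}=1}(n_{ij}-\hat n_{ij})^+\le\sum_q\tilde W_q+D\le W+D .
\]
The set $F=\{(i,j):i\ne j,\ \hat n_{ij}\ge\tau/2\}$ therefore satisfies
\[
\sum_{(i,j)\in F}(2G_{ij}-1)\ge\Gamma_\tau-\frac{2(W+2D)}{\tau}.
\]
The right side has mean at least $\E\Gamma_\tau-38\,\E W/\tau$. The set $F$ is a function of $(\Pi,\Omega)$, and for a fixed set the left side is a sum of at most $M^2$ independent fair signs. By \eqref{eq:subg} and \eqref{eq:record}, its mean is at most $M\sqrt{4+196H\log T}$. The lemma follows.\hfill$\square$

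\subsection{From signals to entropy}

All instances below have independent Bernoulli rewards, and the rows of $\mu$ are drawn independently. We generate rewards from stacks: the $n$-th play of $j$ by $i$ reads the $n$-th entry of an i.i.d. sequence attached to $(i,j)$. Then whether $n_{ij}\ge\tau$ depends on that stack only through its first $\lceil\tau\rceil-1\le\tau$ entries.

Let $Z_i$ consist of the variables that define row $i$, the stacks of player $i$ and her private randomness. Let $\Pi$ be the ordered list of all signals. A signalling round is labelled by its slot and outcome, and a visible collision by its slot and player. Given the shared randomness, the actions of player $i$ are functions of $(Z_i,\Pi)$: run her strategy with the listed outcomes and collisions.

There are $(M+3)T$ labels. Give a list of length $b$ the weight $(100(M+3)T)^{-b}$. Then \eqref{eq:gibbs} bounds the entropy of $\Pi$, given the shared randomness, by
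\begin{equation}\label{eq:HB}
H\le10B\log T+0.02 .
\end{equation}
We apply \eqref{eq:subg} and Lemma~\ref{lem:key} for each value of the shared randomness, and then average using the concavity of the square root.

In particular, there are absolute constants $C_0\ge20000$ and $c_0>0$ such that
\begin{equation}\label{eq:usable}
M\ge C_0\log T\ \text{ and }\ B\le\frac{c_0M^2}{\log^2T}\quad\Longrightarrow\quad\E\Gamma_\tau\le\frac{38\,\E W}{\tau}+\frac{M^2}{2000}.
\end{equation}
We also take $c_0\le1/(300C_0)$. From now on $M'=\lfloor M/2\rfloor\ge M/3$, and all means not specified are zero.

\subsection{Part (i)}

We follow the argument of \cite{ACFS}. Let $\Delta=\frac1{16}\sqrt{N/T}$. Each player $i\le M'$ has an independent uniform arm $\sigma_i\in[N]$ of mean $\frac12+\Delta$. Every other pair has mean $\frac12$. The expected number of distinct $\sigma_i$ is at least $M'-\binom{M'}2/N\ge3M'/4$. Hence $\E V(\mu)\ge M/2+3M'\Delta/4$.

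Fix $i\le M'$, and let $\E_0$ refer to the model in which her bonus $\Delta$ is removed. The divergence between Bernoulli laws with means $\frac12$ and $\frac12+\Delta$, in either order, is at most $4\Delta^2$. By the chain rule and Pinsker's inequality,
\[
\E[n_{ij}\mid\sigma_i=j]\le\E_0n_{ij}+T\Delta\sqrt{2\,\E_0n_{ij}} .
\]
Averaging over $j$ gives $\E n_{i,\sigma_i}\le T/N+T\Delta\sqrt{2T/N}\le5T/8$. The average regret is therefore at least $M'\Delta T/8\ge M\sqrt{NT}/384$.

\subsection{Part (ii)}

For each $r\le M'$, player $2r$ has mean $1$ on arms $2r-1$ and $2r$. Player $2r-1$ has mean $1$ on just one of these two arms, chosen by a fair coin.

Fix a slot. Put $s_r=-1$ if player $2r$ plays her partner's arm, $s_r=1$ if she plays the other arm of the two, and $s_r=0$ otherwise. The two players together lose at least $(1-s_r)/2$.

When $\Pi$ is replaced by a fixed value, the actions of the even players are independent of the coins. So \eqref{eq:subg} gives $\E\sum_rs_r\le\sqrt{2M'H}$. If $B\le M/(300\log T)$, then \eqref{eq:HB} gives $H\le M'/8$. The average regret is then at least $M'T/4\ge MT/12$.

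\subsection{Part (iii)}

Let $B\le c_0M^2/\log^2T$. If $M<C_0\log T$, then $B\le M/(300\log T)$, and the bound $MT/12$ just proved suffices. So we may assume that \eqref{eq:usable} applies. Put
\[
\Delta=10^{-3}(M/T)^{1/3},\qquad\tau=\frac1{3000\Delta^2}\le\frac{334\,T}{M}\le\frac T{36}.
\]
Draw $G$ as in Lemma~\ref{lem:key}, and let $J=\{M'+1,\dots,2M'\}$. Independently for each $i\le M'$, let $\sigma_i=0$ with probability $\frac12$, and otherwise let $\sigma_i$ be uniform in $J$. Put $\sigma_i=0$ for $i>M'$. For $j\le M$, set
\[
\mu_{ij}=G_{ij}\big(\tfrac12+\Delta\one\{\sigma_i=j\}\big).
\]

The identity matching has value $M/2$. If $\sigma_i=j$ and $G_{ij}=G_{ji}=1$, then exchanging the arms of players $i$ and $j$ gains $\Delta$. For each $j\in J$, such an $i$ exists with probability $1-(1-\frac1{8M'})^{M'}\ge\frac19$. Exchanges for different $j$ are disjoint, so $\E V(\mu)\ge M/2+M'\Delta/9$.

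Let $Y=\sum_{i:\sigma_i\ne0}G_{i,\sigma_i}n_{i,\sigma_i}\le M'T$. A wasted cell yields no reward, so the average regret satisfies
\[
\bar R\ge\tfrac12\E W+\Delta\big(M'T/9-\E Y\big).
\]
Suppose that $\bar R\le M'\Delta T/18$. Then
\[
\E W\le M\Delta T\qquad\text{and}\qquad\E Y\ge M'T/18 .
\]

Let $A_{ij}=\{G_{ij}=1,\ n_{ij}\ge\tau\}$. We have $Y\le M'\tau+T\sum_{i:\sigma_i\ne0}\one_{A_{i,\sigma_i}}$ and $\PP(\sigma_i=j)=1/(2M')$. It follows that
\[
\sum_{i\le M',\,j\in J}\PP(A_{ij}\mid\sigma_i=j)\ge M'^2/18 .
\]
Changing $\sigma_i=j$ to $\sigma_i=0$ affects only the stack of $(i,j)$, and $A_{ij}$ depends on at most $\tau$ of its entries. By Pinsker's inequality, the probability of $A_{ij}$ changes by at most $\sqrt{2\tau\Delta^2}\le1/36$. Since $\PP(\sigma_i=0)=\frac12$,
\[
\E\Gamma_\tau\ge\tfrac12\big(M'^2/18-M'^2/36\big)\ge M^2/648 .
\]
However, \eqref{eq:usable} gives
\[
\E\Gamma_\tau\le114000\,MT\Delta^3+M^2/2000<M^2/1000 .
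\]
This contradiction shows that $\bar R>M'\Delta T/18\ge M^{4/3}T^{2/3}/54000$.\hfill$\square$

\section{Proof of Theorem 3}\label{app:gap}

Let $B\le c_0M^2/\log^2T$. If $M<C_0\log T$, the proof of Theorem~\ref{thm:lower}(ii) gives an instance with regret at least $MT/12$. For large $T_0$ this exceeds $T^{3/4}$, contrary to the hypothesis. So \eqref{eq:usable} applies.

Draw $G$ as in Lemma~\ref{lem:key}. Put $\mu_{ii}=\frac12+\Delta$, and $\mu_{ij}=G_{ij}/2$ for the other $j\le M$. For every $G$, the identity is the unique optimal matching and $\Delta_{\min}\ge\Delta$. The average regret is at least $\E W/2$. Put
\[
\tau=\frac{\log T}{768\,\Delta^2}\le\frac T2 .
\]

Fix $G$ and a pair $i\ne j$ with $G_{ij}=G_{ji}=1$. Let $\PP_G$ be the law under this instance, and let $\PP'$ be the law when $\mu_{ij}$ is raised to $\frac12+3\Delta$. Under $\PP'$, exchanging the arms of $i$ and $j$ gains $\Delta$ over the identity. So every slot in which $i$ does not play $j$ has regret at least $\Delta$. The hypothesis on the policy gives
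\[
\PP'(n_{ij}<\tau)\le\frac{2T^{3/4}}{\Delta T}\le2T^{-1/8}.
\]
This event depends on at most $\tau$ entries of the altered stack. For one entry, the likelihood ratio of $\PP_G$ to $\PP'$ has second moment $1+9\Delta^2/(\frac14-9\Delta^2)\le1+48\Delta^2$ under $\PP'$. By the Cauchy--Schwarz inequality, for large $T_0$,
\[
\PP_G(n_{ij}<\tau)\le\big(2T^{-1/8}e^{48\Delta^2\tau}\big)^{1/2}=\big(2T^{-1/16}\big)^{1/2}\le\tfrac12 .
\]

Averaging over $G$ gives $\E\Gamma_\tau\ge M(M-1)/8\ge M^2/16$. By \eqref{eq:usable}, $38\,\E W/\tau\ge M^2/17$. Hence some instance in the family has regret at least
\[
\frac{M^2\tau}{1292}\ge10^{-6}\,\frac{M^2\log T}{\Delta^2}.
\]
\hfill$\square$

\end{document}
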